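\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{When Can the Dual Variable Be Frozen?\\ Sharp Feasibility Thresholds for Block Coordinate Descent\\ in Gaussian Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Phase retrieval can be written as a biconvex problem in two vectors $z,w\in\R^n$ constrained to be equal. Barmherzig and Sun observed that the multiplier of this constraint vanishes at every critical point, and froze it at zero. This turns ADMM into block coordinate descent on a penalized objective. We ask when the fixed points of the resulting algorithm still satisfy $z=w$. With $m$ real Gaussian measurements and any fixed penalty $\rho>0$, there are two sharp thresholds. The threshold for all local minimizers to be feasible is $m\sim\frac18n\log n$. Below it, the algorithm has attracting fixed points with $z\ne w$ at vanishing distance from the signal. The threshold for all fixed points to be feasible is $m\sim C(\rho)n^{3/2}\sqrt{\log n}$, with $C(\rho)$ explicit. We also determine how fast the penalty must grow with $n$ to restore feasibility below each threshold.
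\end{abstract}

\section{Introduction}
In real Gaussian phase retrieval, one seeks $x\in\R^n$ given $y_j=|a_j^Tx|$, $j=1,\dots,m$, where the $a_j$ are independent standard Gaussian vectors. The quartic least-squares loss can be minimized by gradient descent from a spectral initialization~\cite{cls}, and it has no spurious local minimizers once $m\ge Cn\log n$~\cite{sqw,chlw}. Barmherzig and Sun~\cite{bs} split its variable into two copies $z=w$ and considered the alternating direction method of multipliers (ADMM). Since the dual variable vanishes at all critical points, they removed the dual update. They proved that the remaining block coordinate descent (BCD) converges locally on the expected objective when the penalty $\rho$ exceeds a constant multiple of $\|x\|^2$. Cai, Liu and Wang~\cite{clw} studied the same penalized objective and proved that alternating gradient descent converges to one of its critical points.

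It is the dual update, however, that forces $z=w$ at a fixed point of ADMM. Without it, one needs the quadratic penalty to be \emph{exact}. Sufficient conditions for exactness are known for symmetric nonnegative factorization~\cite{zllk} and for more general symmetric factorizations~\cite{hk,ywzl,hu}. They typically compare $\rho$ with the spectrum of a matrix evaluated at the critical point, or with a bound depending on the initialization. Hu~\cite{hu} also shows that every positive penalty is exact for a fully observed positive semidefinite target, and classifies the observation masks that preserve this property. For phase retrieval, the spectral test and an energy bound give exactness for $\rho\gtrsim(1+n/\sqrt m)\|x\|^2$, as we explain in Section~\ref{sec:main}. This certifies a constant penalty only when $m\gtrsim n^2$. We know of no earlier necessary condition in this model.

In this paper we find matching necessary and sufficient conditions. The smallest penalty beyond which feasibility holds is, for $\|x\|=1$,
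\[
\begin{array}{lll}
n^{(1-8\gamma)/3+o(1)}&\text{for local minimizers,}&\text{if }m\sim\gamma n\log n,\ 0<\gamma<1/8;\\[4pt]
(1+o(1))\Big(\dfrac{n^3\log(m/n)}{972\,m^2}\Big)^{1/3}&\text{for all critical points,}&\text{if }n\log n\ll m\ll n^{3/2}\sqrt{\log n}.
\end{array}
\]
Above the respective range, every fixed penalty suffices. Infeasible points arise from small displacements along many measurement vectors, which add up to a large residual on one further measurement. The closest precedent for this mechanism is due to Liu, Wang and Wu~\cite{lww}. They used a displacement along a single measurement vector to disprove one-point convexity of the unsplit loss when $m=o(n\log n)$. We also use the separation of large and small coordinates as in~\cite{alpt}, and leave-one-out and random-sign arguments in the spirit of~\cite{ccfm}.

\section{The biconvex formulation and its fixed points}
The split problem of~\cite{bs} is to minimize
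\[
f(z,w)=\frac1{4m}\sum_{j=1}^m\big(y_j^2-a_j^Tz\,a_j^Tw\big)^2\qquad\text{subject to }z=w.
\]
Put $g(z,w)=f(z,w)+\frac\rho2\|z-w\|^2$. ADMM minimizes $g+\ip{\lambda}{z-w}$ in $z$ and then in $w$, and adds $\rho(z-w)$ to $\lambda$. Freezing $\lambda=0$ gives BCD:
\begin{equation}\label{eq:bcd}
z^{(k+1)}=\arg\min_z g(z,w^{(k)}),\qquad w^{(k+1)}=\arg\min_w g(z^{(k+1)},w).
\end{equation}
Both subproblems are strongly convex, so the fixed points of \eqref{eq:bcd} are exactly the critical points of $g$. We call a critical point \emph{feasible} if $z=w$, and \emph{second-order} if its Hessian is positive semidefinite. The feasible critical points, paired with $\lambda=0$, are the fixed points of ADMM~\cite[Lemma 3.1]{bs}.

By scaling, only $\mu=4\rho/\|x\|^2$ matters. We take $\|x\|=1$ from now on.

\section{A reduction to an eigenvalue problem}
For $u\in\R^n$ we write $u_j=a_j^Tu$; subscripts on such vectors never denote Cartesian coordinates. The matrix $A_J$ has rows $a_j^T$, $j\in J$, and $u_J=A_Ju$. The matrix $A$ has all $m$ rows. Set
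\begin{gather*}
p=\frac{z+w}2,\qquad q=\frac{z-w}2,\qquad P=\|p\|^2,\qquad Q=\|q\|^2,\qquad r_j=p_j^2-q_j^2-x_j^2,\\
S=\frac1m\sum_jr_ja_ja_j^T,\qquad \bar S=(P-Q-1)I+2(pp^T-qq^T-xx^T).
\end{gather*}
Then $g=\frac1{4m}\sum_jr_j^2+\frac\mu2Q$, and $\bar S=\E S$ for deterministic $p,q$.

\begin{lemma}\label{lem:crit}
A point is critical if and only if $Sp=0$ and $Sq=\mu q$. At such a point,
\begin{equation}\label{eq:energy}
\ip pq=0,\qquad\sum_j(p_j^2-q_j^2)^2\le\sum_jx_j^4,\qquad\mu Q\le\frac1{4m}\sum_jx_j^4 .
\end{equation}
The Hessian form of $g$ in the variables $(p,q)$ is
\begin{equation}\label{eq:hess}
\mathcal H(u,u')=\frac2m\sum_j(p_ju_j-q_ju'_j)^2+u^TSu+u'^T(\mu I-S)u'.
\end{equation}
For every $\rho>0$, all critical points of $\E g$ are feasible.
\end{lemma}

Infeasibility is therefore a finite-sample effect. It requires $S$ to have the positive eigenvalue $\mu$ while annihilating $p$.

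\section{Sharp thresholds}\label{sec:main}
Throughout, $n\to\infty$, and $m$ and $\mu$ may depend on $n$. We assume $\mu\ge\mu_0$, where $\mu_0>0$ is an arbitrary constant. The abbreviation w.h.p.\ means with probability tending to one. Implied constants may depend on fixed parameters such as $\mu_0,\gamma,\eps,\kappa$. For vectors and matrices, $O(\cdot)$ refers to the Euclidean or operator norm. Put
\[
\delta=\frac mn,\quad L=\log\delta,\quad K=\delta^{1/20},\quad\omega_0=\delta^{-1/40},\quad\ell=\sqrt{\frac\delta n},\quad\tau=\frac{nL}{\delta^2}=\frac{n^3\log(m/n)}{m^2}.
\]
Let $J(u)=\{j:|u_j|>K\|u\|\}$. A set $J$ \emph{covers} $u$ if $J\supset J(u)$, and is \emph{small} if $|J|\le20n/K^2$.

We need four lemmas, whose proofs are in the appendix. Each assumes $\log n=O(\delta)$ and $m\le n^5$. The first says that measurements in a small set are nearly orthogonal, while the remaining ones behave like their expectation.

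\begin{lemma}\label{lem:conc}
W.h.p.\ all of the following hold.
\begin{enumerate}
\item[(i)] Every small $J$ satisfies $\|A_JA_J^T/n-I\|\le\omega_0$ and $\|x_J\|\le\omega_0\sqrt n$. Every $u$ satisfies $|J(u)|\le2n/K^2$.
\item[(ii)] $\max_j|x_j|\le3\sqrt{\log m}$, $\sum_jx_j^4\le4m$, and $\frac12I\preceq A^TA/m\preceq2I$.
\item[(iii)] For all $u^1,\dots,u^4$ and every small $J$ covering them,
\[
\frac1m\sum_{j\notin J}u^1_ju^2_ju^3_ju^4_j=\ip{u^1}{u^2}\ip{u^3}{u^4}+\ip{u^1}{u^3}\ip{u^2}{u^4}+\ip{u^1}{u^4}\ip{u^2}{u^3}+O\Big(\delta^{-1/2}\prod_i\|u^i\|\Big).
\]
\item[(iv)] For every $k$, the vector $e=a_k/\|a_k\|$ satisfies $\max_{j\ne k}|e_j|\le3\sqrt{\log m}$. If $\delta\le n^{3/4}$, it also satisfies $\sum_{j\ne k}e_j^4\,\mathbf 1\{e_j^2>4L+\sqrt L\}\le n/\delta$.
\end{enumerate}
\end{lemma}

Two consequences will be used repeatedly. If $P,Q=O(1)$ and a small $J$ covers $p,q,x,u,v$, then
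\begin{equation}\label{eq:split}
u^TSv=\frac1m\sum_{j\in J}r_ju_jv_j+u^T\bar Sv+O(\delta^{-1/2}\|u\|\|v\|).
\end{equation}
Also, for every index set $E$, every $u$ and every unit vector $v$, splitting at $J(u)\cup J(v)$ gives
\begin{equation}\label{eq:op}
\frac1m\sum_{j\in E}u_j^2v_j^2\le4\|u\|^2+\frac2\delta\max_{j\in E}u_j^2 .
\end{equation}
At a critical point, \eqref{eq:energy} and (ii) give $P,Q=O(1)$ and $\|r\|=O(\sqrt m)$. Cauchy--Schwarz and \eqref{eq:op} then yield $\|S\|=O(1+n/\sqrt m)$, which is the sufficient condition quoted in the introduction. To improve it we must use the equation $Sp=0$. The next lemma describes infeasible critical points.

\begin{lemma}\label{lem:struct}
W.h.p.\ the following hold uniformly over $\mu\ge\mu_0$, over infeasible critical points, and over sets $J$ that cover $p,q,x$ and have $|J|\le10n/K^2$.
\begin{enumerate}
\item[(i)] $Q=o(1)$ and $\frac1m\sum_{j\in J}r_j^2\le P(1-3P)_++o(1)$.
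\item[(ii)] Either $\min_\pm\|p\pm x\|=o(1)$, or else $P\le\frac13+o(1)$ and $\mathcal H(x,0)\le-2+o(1)$.
\item[(iii)] Some $k$ satisfies $r_k\ge(1-o(1))(\mu+1-P)\delta$.
\item[(iv)] $\frac1n\sum_{j\in J,\,r_j<0}(1+|r_j|/\delta)\,q_j^2=o(\mu Q)$.
\end{enumerate}
\end{lemma}

Near $\pm x$, infeasibility requires many unusually large observations.

\begin{lemma}\label{lem:local}
Fix $\kappa\in(0,1)$ and let $N=\#\{j:x_j^2>(8-\kappa)\delta\}$. W.h.p.\ every $\mu\ge\mu_0$ that admits an infeasible second-order critical point satisfies $\mu^{3/2}=O(Nn^{-1/2}\log^3m)$.
\end{lemma}

The last lemma constructs infeasible critical points, in two settings. Here $\alpha$ and $P$ are prescribed approximate values of $\ip xp$ and $\|p\|^2$.
\begin{itemize}
\item[(A)] $\alpha=0$, $P$ stays in a compact subset of $(0,\frac13)$, $\delta/\log n\to\infty$, and $\omega=\omega_0+\sqrt{(\log m)/\delta}$.
\item[(B)] $\alpha=P=1$, $\delta\asymp\log n$, and $\omega=\omega_0$.
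\end{itemize}
Put $c=1-3P$ and $D=\mu+1-P$. Let $e=a_m/\|a_m\|$, and let $\hat e$ be the unit vector along $e-\ip exx$. Given $a_m$, the pairs $(x_j,\hat e_j)$, $j<m$, are independent standard Gaussian vectors in $\R^2$.

A \emph{design} consists of sets $T_0\subset T\subset\{1,\dots,m-1\}$ and target values $t_j=\alpha x_j+b_j$ for $p_j$, $j<m$, with $b_j=0$ off $T$. The sets may depend only on $(x_j,|\hat e_j|)_{j<m}$. The targets may depend on these variables and on the signs of $\hat e_j$ for $j\in T_0$. For some fixed $\kappa\in(0,1)$, we require that w.h.p.:
\begin{itemize}
\item[(D1)] $|T|\le2n/K^2$, \ $|x_j|\le3\omega\sqrt\delta$ off $T$, \ $t_j=O(\sqrt\delta)$, \ and $\frac1n\sum_jb_j^2=P-\alpha+O(\omega^2)$;
\item[(D2)] for $j\in T$: \ $t_j^3-x_j^2t_j=c\delta b_j$, \ $3t_j^2-x_j^2\ge(c+\kappa)\delta$, \ and $t_j^2-x_j^2\le(1-\alpha)c\delta$;
\item[(D3)] $-\frac cn\sum_{j\in T_0}b_j\hat e_j\ge(1+\kappa)(D-c)\sqrt D\,\ell$ \ and \ $\sum_{j\in T_0}|\hat e_j|=O(\mu^{3/2}\sqrt n)$.
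\end{itemize}
Informally, (D2) makes each displacement $b_ja_j/n$ of $p$ an equilibrium. Condition (D3) makes the displacements in $T_0$ jointly push $r_m$ past $D\delta$, where $S$ acquires the eigenvalue $\mu$.

\begin{lemma}\label{lem:build}
Suppose that $\mu\ell\le n^{-1/7}$ and that a design exists. Then w.h.p.\ $g$ has an infeasible critical point. In setting (B), this point has a positive definite Hessian and satisfies $\|p-x\|+\|q\|=o(1)$.
\end{lemma}

Our first main result concerns the fixed points that attract the algorithm.

\begin{theorem}\label{thm:min}
Fix $\gamma,\eps>0$.
\begin{enumerate}
\item[(a)] If $m\ge\gamma n\log n$, then w.h.p., simultaneously for all $\mu\ge\max\{\mu_0,n^{(1-8\gamma)/3+\eps}\}$, every second-order critical point of $g$ is feasible.
\item[(b)] If $m\sim\gamma n\log n$, $\gamma<\frac18$, and $\mu_0\le\mu\le n^{(1-8\gamma)/3-\eps}$, then w.h.p.\ $g$ has a strict local minimizer $(z,w)$ with $z\ne w$ and $\|z-x\|+\|w-x\|=o(1)$. BCD converges to it linearly whenever $w^{(0)}$ is close enough to $w$, even if $z^{(0)}=w^{(0)}$.
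\end{enumerate}
\end{theorem}

The minimizer in (b) lies inside the neighborhood $\|z-x\|,\|w-x\|\le\frac18$ on which~\cite{bs} proves convergence for the expected objective. For the second result, define
\[
\Phi(\mu)=\min_{0<P<1/3}\frac{(\mu+2P)^2(\mu+1-P)}{4P^2(1-3P)} .
\]
Note that $\Phi(\mu)\ge\max\{1,\mu^3\}$. For $\mu\ge\mu_0$ the numerator is of order $\mu^3$, uniformly in $P$. Hence $\Phi(\mu)\asymp\mu^3$, and the minimizers stay in a compact subset of $(0,\frac13)$.

\begin{theorem}\label{thm:all}
Fix $\eps\in(0,1)$ and suppose $m/(n\log n)\to\infty$.
\begin{enumerate}
\item[(a)] W.h.p., simultaneously for all $\mu\ge\mu_0$ with $\tau\le(1-\eps)\Phi(\mu)$, every fixed point of BCD is feasible.
\item[(b)] If $\mu\ge\mu_0$ and $\tau\ge(1+\eps)\Phi(\mu)$, then w.h.p.\ BCD has an infeasible fixed point.
\end{enumerate}
\end{theorem}

For fixed $\rho$, the transition thus occurs at
\[
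m\sim n^{3/2}\sqrt{\frac{\log n}{2\,\Phi(4\rho)}}.
\]
As $\mu\to\infty$ we have $\Phi(\mu)\sim\frac{243}{16}\mu^3=972\rho^3$, which gives the formula in the introduction. By Theorem~\ref{thm:min}(a), the points in Theorem~\ref{thm:all}(b) are strict saddles.

\begin{proof}[Proof of Theorem~\ref{thm:all}]
(a) Consider an infeasible critical point, and suppose first that $m\le n^5$. Take $k$ from Lemma~\ref{lem:struct}(iii). Let $e=a_k/\|a_k\|$ and $J=J(p)\cup J(q)\cup J(x)\cup J(e)$, so that $k\in J$. By \eqref{eq:split}, the equation $e^TSp=0$ reads
\[
\Big(\frac{r_k\|a_k\|^2}m+3P-Q-1\Big)\ip ep=-\frac1m\sum_{j\in J\setminus\{k\}}r_jp_je_j+2\ip xp\ip xe+O(\delta^{-1/2}).
\]
The factor in parentheses is at least $(1-o(1))(\mu+2P)$. Since $p_k^2\ge r_k$, we have $|\ip ep|\ge(1-o(1))\sqrt{\mu+1-P}\,\ell$. Also $\ip xe=O(\sqrt{(\log m)/n})=o(\ell)$. Put $\Psi=(\mu+2P)^2(\mu+1-P)$, which is of order $\mu^3$ because $P\le1+o(1)$. Then
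\begin{equation}\label{eq:force}
(1-o(1))\sqrt\Psi\,\ell\le\frac1m\Big(\sum_{j\in J}r_j^2\Big)^{1/2}\Big(\sum_{j\in J\setminus\{k\}}p_j^2e_j^2\Big)^{1/2}+O(\delta^{-1/2}).
\end{equation}
The right side is $O(\sqrt{(\log m)/\delta})$. If $\delta>n^{3/4}$, this is $o(\ell)$, a contradiction.

Let $\delta\le n^{3/4}$. Split the last sum according to whether $e_j^2\le4L+\sqrt L$. Where this fails, write $p_j^2=(p_j^2-q_j^2)+q_j^2$. Lemma~\ref{lem:conc}, \eqref{eq:energy} and Cauchy--Schwarz give
\[
\sum_{j\in J\setminus\{k\}}p_j^2e_j^2\le(4+o(1))nPL+2n+18nQ\log m.
\]
We claim that $Q\log m=o(L)$. If $\delta\ge n^{1/4}$, this follows from $Q=o(1)$. Otherwise $\Phi(\mu)\ge\tau\ge\sqrt n$, so $Q\le1/\mu=O(n^{-1/6})$. Now square \eqref{eq:force}, and use Lemma~\ref{lem:struct}(i) and $L/\delta=\tau\ell^2$:
\[
(1-o(1))\Psi\le\big(4P^2(1-3P)_++o(1)\big)\tau\le(1-\eps)\Psi+o(\mu^3).
\]
This is again a contradiction.

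If $m>n^5$, the empirical fourth-moment tensor has mean squared Frobenius error $O(n^4/m)=o(1)$, and the empirical covariance converges as well. So w.h.p.\ \eqref{eq:energy} gives $P,Q=O(1)$, and $S=\bar S+o(1)$. Then $p^TSp=0$ implies $P\le1+Q/3+o(1)$, and $q^TSq=\mu Q$ implies $\mu\le P-3Q-1+o(1)\le o(1)$. This is impossible.

(b) We give a design in setting (A), with $P$ a minimizer in the definition of $\Phi(\mu)$. Since $\tau\ge\max\{1,\mu^3\}$, we have $\delta^2\le nL$ and $(\mu\ell)^6\le L^2/(n\delta)\le1/n$. Fix $\chi<1$ with $\chi\sqrt{1+\eps}>1$, and put
\[
\theta=2\chi\sqrt L,\qquad s=\Big\lfloor\frac{nP}{c\delta}\Big\rfloor,\qquad s_0=\Big\lceil s\sqrt{(1+\eps)\Phi(\mu)/\tau}\Big\rceil\le s .
\]
Then $s\to\infty$ and $s_0\asymp\mu^{3/2}\sqrt{n/L}$. The number of $j<m$ with $\theta\le|\hat e_j|\le\theta+1$ is binomial with mean $m\delta^{-2\chi^2+o(1)}\gg s$, so w.h.p.\ it exceeds $s$. Let $T$ and $T_0$ consist of the first $s$ and the first $s_0$ of these indices.

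For $j\in T$, let $|t_j|=\sqrt{c\delta+x_j^2}$. Choose the sign opposite to that of $\hat e_j$ on $T_0$, and positive on $T\setminus T_0$. Conditions (D1), (D2) and the second half of (D3) follow from $x_j^2\le9\omega^2\delta$ and the sizes of $s$ and $s_0$. Finally,
\[
-\frac cn\sum_{j\in T_0}b_j\hat e_j\ge\frac cn\,s_0\sqrt{c\delta}\,\theta\ge(1-o(1))\chi\sqrt{1+\eps}\cdot2P\sqrt{c\,\Phi(\mu)}\;\ell,
\]
and $2P\sqrt{c\,\Phi(\mu)}=(D-c)\sqrt D$. Thus (D3) holds, and Lemma~\ref{lem:build} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:min}]
(a) Theorem~\ref{thm:all}(a) covers $m>n^5$. Otherwise choose $\kappa\in(0,1)$ with $\kappa\gamma<3\eps$. Since $\E N\le2m\exp(-(4-\kappa/2)\delta)$, Markov's inequality gives $N\le n^{1-(4-\kappa/2)\gamma+o(1)}$ w.h.p. By Lemma~\ref{lem:local}, an infeasible second-order critical point requires $\mu\le n^{(1-8\gamma+\kappa\gamma)/3+o(1)}$, which is excluded.

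(b) We give a design in setting (B), where $c=-2$ and $D=\mu$. Here $\mu\le n^{1/3}$, so $\mu\ell\le n^{-1/7}$ for large $n$. Put
\[
T=J(x)\setminus\{m\},\qquad s_0=\big\lceil(\mu+2)\sqrt{\mu n}\,\big\rceil=O(n^{1-4\gamma-3\eps/2}).
\]
The number of $j<m$ with $x_j\ge\sqrt{(8+\eps)\delta}$ and $1\le|\hat e_j|\le2$ is binomial with mean $n^{1-(4+\eps/2)\gamma+o(1)}\gg s_0$. Let $T_0\subset T$ consist of the first $s_0$ of these indices. Call $j\in T_0$ \emph{flipped} if $\hat e_j<0$; w.h.p.\ at least $s_0/4$ indices are flipped. Set
\[
t_j=-\tfrac12\Big(x_j+\sqrt{x_j^2-8\delta}\Big)\quad\text{if $j$ is flipped},\qquad t_j=x_j\quad\text{otherwise}.
\]
A flipped index satisfies $t_j(t_j+x_j)=-2\delta$, $|t_j|\le x_j$, $b_j\le-4\sqrt\delta$, and
\[
3t_j^2-x_j^2+2\delta=(x_j-t_j)\sqrt{x_j^2-8\delta}\ge4\sqrt\eps\,\delta .
\]
This proves (D2) for flipped indices, and (D2) is immediate for the others. Condition (D1) holds because $K\le\omega\sqrt\delta$ and $\frac1n\sum_jb_j^2=O(s_0\delta/n)=O(n^{-4\gamma})$. For (D3), we have $\sum_{T_0}|\hat e_j|\le2s_0$ and
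\[
\frac2n\sum_{j\in T_0}b_j\hat e_j\ge\frac{2s_0\sqrt\delta}n\ge2(\mu+2)\sqrt\mu\,\ell .
\]
Lemma~\ref{lem:build} now supplies the minimizer. At this point, the Jacobian of \eqref{eq:bcd} is the block Gauss--Seidel iteration matrix of a positive definite Hessian. Its spectral radius is therefore less than one, and the point attracts a neighborhood at a linear rate~\cite{or}. The iterates do not depend on $z^{(0)}$.
\end{proof}

\section{Conclusion and future work}
Freezing the dual variable creates no new fixed points for the expected objective. For the empirical objective with a fixed penalty, the same statement requires order $n^{3/2}\sqrt{\log n}$ measurements, far more than recovery does. The additional fixed points are strict saddles above $\frac18n\log n$ measurements. At $m\sim\gamma n\log n$ with $\gamma<\frac18$, some of them attract the algorithm.

These results are asymptotic, and the disagreement $\|z-w\|$ tends to zero by Lemma~\ref{lem:struct}. We have not shown that a spectral or random initialization reaches an infeasible minimizer. Deciding this is a natural next step, as is treating $m=o(n\log n)$, penalties $\rho\to0$, and complex measurements.

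\section{Appendix: Proofs of lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:crit}]
Differentiation gives $\nabla_pg=Sp$, $\nabla_qg=\mu q-Sq$, and \eqref{eq:hess}. At a critical point, $p\perp q$ because $S$ is symmetric and $\mu\ne0$. The identity $p^TSp-q^TSq=-\mu Q$ reads
\[
\frac1m\sum_j(p_j^2-q_j^2)^2+\mu Q=\frac1m\sum_jx_j^2(p_j^2-q_j^2),
\]
and Cauchy--Schwarz gives the two inequalities in \eqref{eq:energy}. For $\E g$, the critical equations hold with $\bar S$ in place of $S$. Then $p^T\bar Sp=0$ gives $P\le1+Q/3$. Hence $\mu Q=q^T\bar Sq\le(P-3Q-1)Q\le0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
(i) For a fixed small $J$, with probability at least $1-3\exp(-t^2/2)$, the singular values of $A_J$ lie within $\sqrt{|J|}+t$ of $\sqrt n$, and $\|x_J\|\le\sqrt{|J|}+t$~\cite{ds}. There are at most $\exp(CnL/K^2)$ small sets. Take $t=C'\sqrt{nL}/K$ with $C'$ large, and note that $\sqrt L/K=o(\omega_0)$. If $|J(u)|>2n/K^2$, some small $J\subset J(u)$ has $\|u_J\|^2>2n\|u\|^2$, contradicting the bound just proved.

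(ii) These follow from the Gaussian tail bound, the law of large numbers, and the same singular value estimate applied to $A^T$.

(iii) By homogeneity, let $U=(u^1,\dots,u^4)$ range over a product of unit balls. Let $\psi$ be the projection of $\R$ onto $[-K,K]$. Put $X_U(a)=\prod_i\psi(a^Tu^i)$ and $Z_U=\frac1m\sum_jX_U(a_j)-\E X_U$.

Let $d=\max_i\|u^i-\tilde u^i\|$. The difference $|X_U-X_{\tilde U}|$ is at most a sum of four terms. Each is $|a^T(u^i-\tilde u^i)|$ times a variable that is bounded by $K^3$ and has bounded fourth moment. Hence $\E|X_U-X_{\tilde U}|^l\le l!\,(Cd)^lK^{3(l-2)}$ for $l\ge2$. Bernstein's inequality gives
\[
\mathbb P\Big(|Z_U-Z_{\tilde U}|>Cd\big(\sqrt{t/m}+K^3t/m\big)\Big)\le2\exp(-t).
\]
Chain from $Z_0=0$ along $2^{-i}$-nets of size $\exp(C(i+1)n)$, taking $t=C'(i+1)n$ at level $i$. This yields $\sup_U|Z_U|=O(\delta^{-1/2}+K^3/\delta)$ w.h.p. Deleting the indices in $J$ changes the empirical mean by at most $20K^2/\delta$, and no clipping occurs off $J$. Removing the clipping changes the expectation by $O(\exp(-K^2/4))$. All these errors are $O(\delta^{-1/2})$, and Wick's formula gives (iii).

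(iv) Given $a_k$, the $e_j$ with $j\ne k$ are independent standard Gaussians, so the first claim is a union bound. The sum in the second claim has mean
\[
O\big(mL^{3/2}\delta^{-2}\exp(-\sqrt L/2)\big)=o(n/\delta).
\]
After truncation at $|e_j|\le3\sqrt{\log m}$, its terms are at most $81\log^2m$. Since $n/\delta\ge n^{1/4}$, Bernstein's inequality bounds the failure probability by $\exp(-\Omega(n^{1/4}/\log^2m))$. A union bound over $k$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:struct}]
Work on the event of Lemma~\ref{lem:conc}, and recall that $P,Q=O(1)$ and $\|r\|=O(\sqrt m)$. In this proof, put
\[
\alpha=\ip xp,\qquad\beta=\ip xq,\qquad c=1+Q-3P,\qquad D=\mu+1+3Q-P .
\]
Then $\bar Sp=-cp-2\alpha x$ and $\bar Sq=(\mu-D)q-2\beta x$. By \eqref{eq:split},
\begin{equation}\label{eq:pq}
\frac1m\sum_Jr_jp_j^2=cP+2\alpha^2+o(1),\qquad\frac1m\sum_Jr_jq_j^2=DQ+2\beta^2+o(Q).
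\end{equation}
Also $\frac1m\sum_Jx_j^4\le9\omega_0^2(\log m)/\delta=o(1)$, so $\frac1m\sum_Jr_jx_j^2=o(1)$. Subtracting gives
\begin{equation}\label{eq:rJ}
0\le\frac1m\sum_Jr_j^2\le cP+2\alpha^2-DQ+o(1)\le P(3+2Q-3P)+o(1).
\end{equation}
Thus $P\le1+\frac23Q+o(1)$, so $D\ge\mu-o(1)$ and $D=O(\mu)$. Since $\|q_J\|^2\le(1+o(1))nQ$, the second equation in \eqref{eq:pq} gives $\max_jr_j\ge(1-o(1))D\delta$. This proves (iii).

Next put $\tilde p=p_J/\sqrt n$, $\tilde q=q_J/\sqrt n$, $\Delta=\operatorname{diag}(r_j/\delta)_{j\in J}$ and $\Gamma=A_JA_J^T/n$. For a unit vector $\xi\in\R^J$, let $v=A_J^T\Gamma^{-1}\xi/\sqrt n$. Then
\[
v_J=\sqrt n\,\xi,\qquad\|v\|\le2,\qquad\ip xv=o(1),\qquad\ip uv=\ip{u_J}{\xi}/\sqrt n+o(\|u\|)\quad\text{for all }u.
\]
Apply \eqref{eq:split} with $u\in\{p,q\}$ and the set $J\cup J(v)$. On $J(v)\setminus J$ we have $|r_ju_j|=O(K^3\|u\|)$ and $\sum|v_j|=O(n/K)$. These indices therefore contribute $O(K^2\|u\|/\delta)$. Taking the supremum over $\xi$, we obtain
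\begin{equation}\label{eq:diag}
\|(\Delta-cI)\tilde p\|=o(1),\qquad\|(\Delta-DI)\tilde q\|=o(\mu\|q\|).
\end{equation}
Where $r_j<0$, we have $|r_j/\delta-D|=|r_j|/\delta+D\ge\mu/2$. So the second estimate gives (iv).

Let $J_+=\{j\in J:r_j/\delta>D-\mu/2\}$. Since $D-c\ge\mu$, the first estimate in \eqref{eq:diag} shows that $\tilde p$ has norm $o(1)$ on $J_+$. On this set $r_j>0$, so $|q_j|\le|p_j|$. The second estimate shows that $\tilde q$ has norm $o(1)$ off $J_+$. Hence $\|\tilde q\|=o(1)$, and \eqref{eq:pq} gives
\[
DQ\le\ip{\tilde q}{\Delta\tilde q}+o(1)=D\|\tilde q\|^2+o(\mu)=o(\mu).
\]
Thus $Q=o(1)$.

Writing $p_j^2=(p_j^2-q_j^2)+q_j^2$ and using \eqref{eq:energy}, we now get
\[
\frac1m\sum_J(p_j^2+q_j^2)x_j^2\le2\Big(\frac1m\sum_Jx_j^4\Big)^{1/2}+O(Q)=o(1).
\]
So \eqref{eq:split} applied to $x^TSp=0$ yields $(c+2)\alpha=o(1)$, that is, $(1-P)\alpha=o(1)$. One of the two factors is therefore $o(1)$.

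If $P=1+o(1)$, then \eqref{eq:rJ} and $\alpha^2\le P$ force $\alpha^2=1+o(1)$ and $\frac1m\sum_Jr_j^2=o(1)$. If $\alpha=o(1)$, then \eqref{eq:rJ} gives $\frac1m\sum_Jr_j^2\le P(1-3P)+o(1)$, whence $P\le\frac13+o(1)$. In this case Lemma~\ref{lem:conc}(iii) also gives
\[
\mathcal H(x,0)=\frac1m\sum_j(3p_j^2-q_j^2-x_j^2)x_j^2=3P-3+o(1)\le-2+o(1).
\]
This proves (i) and (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
By Lemma~\ref{lem:struct}(ii), after a change of sign we may assume that $h=p-x$ is $o(1)$. We have $r_j=2x_jh_j+h_j^2-q_j^2$ and $p_jh_j-q_j^2=r_j-x_jh_j$. Hence $h^TSp-q^TSq=-\mu Q$ reads
\[
\frac1m\sum_j\big(r_j-\tfrac12x_jh_j\big)^2+\mu Q=\frac1{4m}\sum_jx_j^2h_j^2 .
\]
The right side is $O(\|h\|^2)$ by \eqref{eq:op}. Therefore
\begin{equation}\label{eq:small}
\mu Q+\|r\|^2/m=O(\|h\|^2).
\end{equation}

Let $J=J(p)\cup J(q)\cup J(x)\cup J(h)$, and consider $0=h^TSp=\frac1m\sum_jr_jp_jh_j$. Expand
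\[
r_jp_jh_j=2x_j^2h_j^2+3x_jh_j^3+h_j^4-q_j^2(x_jh_j+h_j^2).
\]
By Lemma~\ref{lem:conc}(iii) and \eqref{eq:small}, the indices off $J$ contribute at least $(2-o(1))\|h\|^2$. If $r_j\ge0$, then $|p_j|\ge|x_j|$, so $p_jh_j\ge0$ and the term is nonnegative. If $r_j<0$, then
\[
r_jp_jh_j=r_j(r_j-x_jh_j)+r_jq_j^2\ge-\tfrac14x_j^2h_j^2-|r_j|q_j^2 .
\]
For all but $N$ indices, $\frac14x_j^2h_j^2\le(2-\kappa/4)\delta h_j^2$. For the exceptions, $r_j<0$ implies $h_j^2\le4x_j^2+2q_j^2$, so $\frac14x_j^2h_j^2\le x_j^4+\frac12x_j^2q_j^2$. Since $x_j^2=O(\delta)$, Lemma~\ref{lem:struct}(iv) bounds the total of the terms involving $q_j^2$ on $J$ by $o(\mu Q)=o(\|h\|^2)$. Finally, $\|h_J\|^2\le(1+o(1))n\|h\|^2$. Altogether,
\[
0\ge(\kappa/4-o(1))\|h\|^2-81N(\log m)^2/m,\qquad\text{so}\qquad m\|h\|^2=O(N\log^2m).
\]

Put $\nu_j=r_jp_j-2x_j^2h_j=r_jh_j+x_j(h_j^2-q_j^2)$. By the last bound and \eqref{eq:small}, we have $\sum_j|\nu_j|=O(N\log^{5/2}m)$. Let $Y_k=\frac1m\sum_{j\ne k}x_j^2a_ja_j^T$. Lemma~\ref{lem:conc}(iii) and \eqref{eq:op} give $\frac12I\preceq Y_k\preceq CI$. For $j\ne k$, the vector $a_k$ is independent of $Y_k^{-1}a_j$. So w.h.p.\ $a_k^TY_k^{-1}a_j=O(\sqrt{n\log m})$ for all such pairs. Multiply
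\[
0=Sp=\frac1mr_kp_ka_k+2Y_kh+\frac1m\sum_{j\ne k}\nu_ja_j
\]
by $m\,a_k^TY_k^{-1}$ to obtain
\[
r_kp_k\,a_k^TY_k^{-1}a_k+2mh_k=O(N\sqrt n\log^3m).
\]
Take $k$ from Lemma~\ref{lem:struct}(iii), so that $r_k\ge\mu\delta/2$. Then $p_kh_k\ge0$, so the two terms on the left have the same sign. As $|p_k|\ge\sqrt{r_k}$ and $a_k^TY_k^{-1}a_k\gtrsim n$, we conclude that $r_k^{3/2}=O(Nn^{-1/2}\log^3m)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:build}]
Put $\eta=\sqrt\omega$. The assumption $\mu\ell\le n^{-1/7}$ gives $\delta\le n$ and $\mu\ell\le\omega^2$ for large $n$. In both settings, $D\asymp D-c\asymp\mu$ and
\begin{equation}\label{eq:both}
(1-\alpha+\omega)\sqrt{\log m}=O(\omega\sqrt\delta).
\end{equation}
We work on the event where Lemma~\ref{lem:conc} and (D1)--(D3) hold, $|x_m|\le K$, and $\max_{j<m}|\hat e_j|\le3\sqrt{\log m}$. Then $\ip ex$ and $e-\hat e$ are $O(\omega\ell)$. By Lemma~\ref{lem:conc}(i),
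\begin{equation}\label{eq:orth}
A_Tx,\ A_Te,\ A_T\hat e=O(\omega\sqrt n),\qquad A_{T\setminus\{j\}}a_j=O(\omega n).
\end{equation}
The point $\bar p=\alpha x+\frac1n\sum_Tb_ja_j$ therefore satisfies
\[
\|\bar p\|^2=P+O(\omega),\quad\ip x{\bar p}=\alpha+O(\omega),\quad\ip e{\bar p}=O(\omega),\quad\bar p_T=(t_j)_{j\in T}+O(\omega\sqrt n).
\]
In setting (B), $\bar p=x+O(\omega)$.

\medskip\noindent\emph{Step 1: a modified equation for $p$.}
For $j<m$, let $U_j=[t_j-\eta\sqrt\delta,\,t_j+\eta\sqrt\delta]$. Let $\phi_j$ be the $C^1$ function that equals $t^3-x_j^2t$ on $U_j$ and is affine on each side of $U_j$. For every $j$, we have $\phi_j(t_j)=c\delta b_j$ and $\phi_j'=O(\delta)$. For $j\in T$, we have $\phi_j'=3t_j^2-x_j^2+O(\eta\delta)$. For $j\notin T$, we have $U_j\supset[-2K,2K]$, $\phi_j(0)=0$ and $\phi_j'=O(\omega\delta)$. Define
\[
G_0(p)=\frac1m\sum_{j<m}\phi_j(p_j)a_j,\qquad G(p)=G_0(p)+D\ip epe,\qquad\mathcal B=\{p:\|p-\bar p\|\le\eta\}.
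\]
To test against a unit vector $v$, use $J=T\cup\{m\}\cup J(p)\cup J(x)\cup J(v)$. Off $J$ the terms are unmodified, and Lemma~\ref{lem:conc}(iii) applies. The terms in $J\setminus T$ contribute $O(\omega)$ by Lemma~\ref{lem:conc}(i). Since $(c+2)\alpha=0$, we obtain, for $p\in\mathcal B$,
\begin{align}
G_0(\bar p)&=c(\bar p-\alpha x)-c\bar p-2\alpha x+O(\omega)=O(\omega),\notag\\
\nabla G_0(p)&=-cI+6\bar p\bar p^T-2xx^T+\frac1m\sum_{j\in T}\phi_j'(p_j)a_ja_j^T+O(\omega+\|p-\bar p\|).\label{eq:jac}
\end{align}
Let $H=\nabla G(\bar p)$. On $\mathcal B$ we have $\nabla G=H+O(\eta)$, $\nabla G_0=O(1)$ and $(\nabla G_0)e=-ce+O(\eta)$.

We claim that $H^{-1}=O(1)$. In setting (B), (D2) and \eqref{eq:jac} give $H\succeq(\kappa-O(\eta))I$. In setting (A), let $V$ be the span of $e$ and the $a_j$, $j\in T$. The projection of $x$ onto $V$ is $O(\omega)$, and $\bar p\in V$. Moreover, $A_T^TA_T/n+ee^T$ is within $O(\omega)$ of the projector onto $V$. So the form of $H$ is at least $\min\{\kappa,\mu_0\}/2$ on unit vectors of $V$, and at most $-c/2$ on unit vectors of $V^\perp$. The claim follows from
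\[
\ip{H(v_++v_-)}{v_+-v_-}=v_+^THv_+-v_-^THv_-\qquad(v_+\in V,\ v_-\in V^\perp).
\]
Consequently, every matrix $\tilde H=H+O(\eta)$ satisfies
\begin{equation}\label{eq:inv}
\tilde H^{-1}=O(1),\qquad\tilde H^{-1}e=\frac{e+O(\eta)}{D-c}.
\end{equation}
In particular $H^{-1}G(\bar p)=O(\omega)$, and $p\mapsto p-H^{-1}G(p)$ is an $O(\eta)$-contraction of $\mathcal B$ into itself. Thus $G$ has a unique zero $p^\circ\in\mathcal B$, and $p^\circ=\bar p+O(\omega)$. Averaging the Jacobian along a segment gives
\begin{equation}\label{eq:stab}
p-p^\circ=\tilde H^{-1}G(p)\quad\text{for some }\tilde H=H+O(\eta),\qquad p\in\mathcal B.
\end{equation}

\medskip\noindent\emph{Step 2: the modification is inactive.}
Let $G^{(j)}$ be $G$ with its $j$th term deleted. Step 1 applies to $G^{(j)}$, uniformly in $j<m$, with the set $T\setminus\{j\}$ and the center $\bar p-b_ja_j/n$. Let $p^{(j)}$ be the unique zero within distance $\eta$ of that center, and set $p^{(j)}=\alpha x$ on outcomes where there is no such unique zero.

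Given $a_m$, the vector $p^{(j)}$ is independent of the component of $a_j$ orthogonal to $x$ and $\hat e$. Also $\|p^{(j)}-\alpha x\|=O(1-\alpha+\omega)$ on our event. By a union bound and \eqref{eq:both}, w.h.p.\ all $j<m$ satisfy
\[
|a_j^T(p^{(j)}-\alpha x)|\le9\sqrt{\log m}\,\|p^{(j)}-\alpha x\|=O(\omega\sqrt\delta).
\]
Put $u=p^{(j)}+b_ja_j/n$. Then $u_j=t_j+O(\omega\sqrt\delta)$, and so
\[
\tfrac1m\phi_j(u_j)a_j=cb_ja_j/n+O(\omega\ell).
\]
For $j\in T$, each of $\bar p_j$, $x_j$ and $De_j$ is $O(\omega\sqrt n)$. By \eqref{eq:orth} and the analogue of \eqref{eq:jac}, we have $(\nabla G^{(j)})a_j=-ca_j+O(\omega\sqrt n)$ on the segment from $p^{(j)}$ to $u$. Hence
\[
G^{(j)}(u)=-cb_ja_j/n+O(\omega\ell).
\]
This also holds for $j\notin T$, where $b_j=0$. Adding the two displays gives $G(u)=O(\omega\ell)$. By \eqref{eq:stab}, $u-p^\circ=O(\omega\ell)$. Therefore
\begin{equation}\label{eq:inf}
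p^\circ_j=t_j+O(\omega\sqrt\delta)\qquad\text{for all }j<m.
\end{equation}

\medskip\noindent\emph{Step 3: the component along $a_m$.}
Let $\Pi=I-\hat e\hat e^T$, and consider the map
\[
p\mapsto\Pi G_0(\Pi p)+(D-c)\ip{\hat e}p\hat e
\]
on the ball of radius $\eta/2$ about $\Pi\bar p$. Its Jacobian is $H+O(\eta)$, and its value at the center is $O(\omega)$. As in Step 1, it has a unique zero $p^\perp=\bar p+O(\omega)$ there; set $p^\perp=0$ on outcomes where there is no unique zero in this ball. The zero satisfies $\ip{\hat e}{p^\perp}=0$ and
\[
G_0(p^\perp)=F\hat e,\qquad F=\frac1m\sum_{j<m}\phi_j(p_j^\perp)\hat e_j .
\]
Since $\ip e{p^\perp}=O(\omega\ell)$, equations \eqref{eq:inv} and \eqref{eq:stab} give
\begin{equation}\label{eq:perp}
p^\perp-p^\circ=\frac F{D-c}\,(e+O(\eta))+O(\omega\ell).
\end{equation}

We estimate $F$. First,
\[
\sum_{j<m}\phi_j(p_j^\perp)^2=O\big((1-\alpha+\omega)^2\delta^2n\big).
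\]
Indeed, $\phi_j(p_j^\perp)$ is $c\delta b_j+O(\delta|p_j^\perp-t_j|)$ on $T$, is $O(\omega\delta|p_j^\perp|)$ on $(J(p^\perp)\cup J(x))\setminus T$, and is $O(K^3)$ elsewhere.

The numbers $\phi_j(p_j^\perp)$ do not depend on the signs of $\hat e_i$, $i\notin T_0$. Conditionally on all the other variables, these signs are independent and uniform. So the part of $F$ indexed by $j\notin T_0$ is conditionally centered. By \eqref{eq:both}, its conditional standard deviation is $O(\omega\ell)$ w.h.p. By Chebyshev's inequality, this part is $O(\eta\ell)$ w.h.p.

For $j\in T_0$, \eqref{eq:inf} gives
\[
\phi_j(p_j^\perp)=c\delta b_j+O(\omega\delta^{3/2})+O(\delta|p_j^\perp-p_j^\circ|).
\]
Using (D3), \eqref{eq:orth} and Cauchy--Schwarz, we conclude that
\[
F=\frac cn\sum_{j\in T_0}b_j\hat e_j+O(\eta\mu^{3/2}\ell)+O(\omega\|p^\perp-p^\circ\|).
\]
By \eqref{eq:perp}, the last term is $O(\omega|F|+\omega\ell)$ and can be absorbed. Now (D3) and \eqref{eq:perp} yield
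\begin{equation}\label{eq:push}
(1+\kappa/2)\sqrt D\,\ell\le\ip e{p^\circ}\le C\sqrt D\,\ell .
\end{equation}

\medskip\noindent\emph{Step 4: an exact critical point with $q\ne0$.}
Let $\mathcal K$ be the compact convex set of triples $(p,\xi,d)$ with
\[
\|p-p^\circ\|\le\eta\ell/4,\qquad\xi\perp e,\qquad\mu\|\xi\|\le\eta^{3/2},\qquad|d-D|\le\eta^{3/2}.
\]
On $\mathcal K$, \eqref{eq:inf} gives $p_j\in U_j$ for all $j<m$. Define
\[
\sigma=\ip ep^2-\ip ex^2-\frac{dm}{\|a_m\|^4},\qquad v=e+\xi,\qquad q=\sqrt\sigma\,v .
\]
Since $m/\|a_m\|^4=(1+o(1))\ell^2$, \eqref{eq:push} shows that $\sigma>0$ and $\sigma\asymp\mu\ell^2$. This choice makes $r_m\|a_m\|^2/m=d$. Thus $S=d\,ee^T+B$, where
\[
B=R-\sigma M,\qquad R=\frac1m\sum_{j<m}(p_j^2-x_j^2)a_ja_j^T,\qquad M=\frac1m\sum_{j<m}v_j^2a_ja_j^T.
\]

By \eqref{eq:op} and Lemma~\ref{lem:conc}(iv), $\|M\|=O(1+\|\xi\|^2/\ell^2)$. As $p_j=O(\sqrt\delta)$ for $j<m$, Cauchy--Schwarz and \eqref{eq:op} give $\|Mp\|=O((v^TMv)^{1/2})$. Hence
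\[
\sigma M=O(\omega),\qquad\sigma Mp=O\big(\ell(\mu\ell+\mu\|\xi\|)\big)=O(\eta^{3/2}\ell).
\]
As in \eqref{eq:jac},
\[
R=(P-1)I+2\bar p\bar p^T-2xx^T+\frac1m\sum_{j\in T}(p_j^2-x_j^2)a_ja_j^T+O(\omega).
\]
By \eqref{eq:orth} and the last condition in (D2),
\begin{equation}\label{eq:B}
Be=(P-1)e+O(\omega),\qquad B\preceq O(\eta)I .
\end{equation}
For the second bound, use $P-1+2P+c=0$ in setting (A), and $\bar p=x+O(\omega)$ in setting (B).

With $\Pi_e=I-ee^T$, define a continuous map on $\mathcal K$ by
\[
p'=p-H^{-1}Sp,\qquad\xi'=(\mu I-\Pi_eB\Pi_e)^{-1}\Pi_eBe,\qquad d'=\mu-e^TBv .
\]
By \eqref{eq:B}, $\xi'\perp e$, $\mu\xi'=O(\omega)$ and $d'=D+O(\omega)$. Also
\[
Sp=G(p)+(d-D)\ip epe-\sigma Mp,
\]
so \eqref{eq:inv} and the contraction property give $p'-p^\circ=O(\eta^{3/2}\ell)$. For large $n$, the map therefore sends $\mathcal K$ into itself, and Brouwer's theorem provides a fixed point. At this point $Sp=0$, $\Pi_eSv=\mu\xi$ and $e^TSv=\mu$. Thus $Sq=\mu q$ with $q\ne0$, and the point is critical by Lemma~\ref{lem:crit}.

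\medskip\noindent\emph{Step 5: the Hessian in setting (B).}
Here $p=x+O(\omega)$ and $\|q\|^2=O(\mu\ell^2)=o(1)$. Let $\|u\|^2+\|u'\|^2=1$. Since $\sigma M=O(\omega)$ and $\frac1m\sum_{j<m}p_j^2u_j^2=O(1)$,
\[
\frac2m\sum_{j<m}(p_ju_j-q_ju_j')^2+u^TSu=u^T\nabla G(p)\,u+O(\eta)\ge\kappa\|u\|^2-O(\eta).
\]
By \eqref{eq:B} and $D=\mu$, we have $u'^T(\mu I-S)u'\ge\mu\|\Pi_eu'\|^2-O(\eta)$. The remaining term of \eqref{eq:hess}, with $j=m$, equals
\[
\frac{2\sigma\|a_m\|^4}m\big(\zeta\ip eu-\ip e{u'}\big)^2,\qquad\zeta=\frac{\ip ep}{\sqrt\sigma}=O(1),
\]
and its coefficient is of order $\mu$. So for a constant $\kappa'>0$,
\[
\mathcal H(u,u')\ge\kappa'\Big(\|u\|^2+\|\Pi_eu'\|^2+\big(\zeta\ip eu-\ip e{u'}\big)^2\Big)-O(\eta).
\]
Since $\zeta=O(1)$, the expression in parentheses is bounded below by a positive constant. Hence the Hessian is positive definite for large $n$.
\end{proof}

\end{document}
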